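# Simultaneous Input and State Estimation Beyond the Minimum-Variance Unbiased Filter for Linear Continuous-Time Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a causal estimator can outperform the minimum-variance unbiased (MVU) filter for a linear system with Gaussian white noise and an unknown deterministic input. We first treat time-varying systems that satisfy the usual rank condition and have an exponentially stable MVU filter with bounded gain. The answer depends on the dimension $r$ of a reachable subspace. If $r\le2$, no other filter matches the cumulative mean-square error of the MVU filter for all inputs. If $r\ge3$, a biased nonlinear filter is never worse, and is strictly better for every input beyond a fixed horizon. Over a horizon $T$, it also has regret $O(\log^6T)$ against each member of any prescribed countable family of filters.

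We then remove the rank and minimum-phase conditions for detectable time-invariant systems with bounded, non-redundant inputs. Suppose that the system matrix has full column rank on the imaginary axis, and let $\rho$ be the largest order of a zero at infinity. The regret is then polylogarithmic for $\rho\le1$. For $\rho\ge2$, its optimal worst-case order is $T^{1-1/\rho}$, up to logarithms. If the rank drops on the imaginary axis and the initial covariance is nonsingular, linear worst-case regret is unavoidable.

## I. Introduction

The Kalman–Bucy filter needs to know the input that drives the plant. Wind loads, actuator faults and the maneuvers of another vehicle are seldom known. The standard remedy is a filter whose error does not depend on the input. Such a filter is safe, but it is no more accurate for a simple input than for an erratic one. A filter built on an input model can be far more accurate, and can fail when the model is wrong. We study when one estimator can offer both advantages.

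*Literature review.* Unbiased filtering with unknown inputs goes back to Kitanidis [2], and joint input and state estimation in discrete time was developed in [3], [4], among others. Our starting point is the continuous-time filter ELISE of Yong, Zhu and Frazzoli [1]. Their Theorem 2 asserts that it is optimal in the MVU sense, given a derivative measurement, a rank condition and a detectability condition. Gakis and Smith [5] later gave a least-squares treatment in continuous time. Abooshahab et al. [6] related the stability of the discrete-time filter to transmission zeros. All of these filters are linear.

That bias can reduce the error for every parameter value, from dimension three onward, is Stein's phenomenon [7], [8]. It has been applied to robust discrete-time filtering [9] and to noncausal drift estimation [10]. Universal filtering instead uses unbiased loss estimates to compete with a class of filters. Results of this type cover finite alphabets [11] and linear filters for a signal observed directly in noise [12], [13]. Kalman recursions are aggregated in [14] to predict an observed variable. To our knowledge, neither the domination threshold nor the regret exponents below have been obtained for systems with unknown inputs.

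*Contributions.* We work with Gaussian noise and a nonsingular measurement noise intensity.

First, under the rank condition, we identify the filter that is optimal among all unbiased filters, including nonlinear ones (Theorem 1). Its gain is of Kitanidis type and the argument is classical. We need this benchmark because ELISE is not always optimal (Section V-A).

Our main result, Theorem 2, determines exactly when a stable unbiased linear filter with bounded gain can be improved for every input. Whenever it can, the improved filter also has polylogarithmic regret against any given countable family. The competitors may be nonlinear, discontinuous or unstable, and the input may be unbounded.

Theorem 3 covers detectable time-invariant systems with bounded inputs, for which a stable unbiased filter need not exist. It needs no derivative measurement and gives the sharp regret exponent. Corollary 2 extends it to pointwise estimation of a bounded Lipschitz input that starts at zero.

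The construction borrows several ideas:

- Stein's risk estimate [15] and its perturbation versions [16], [17];
- second-order multiplicative weights [18], with Catoni's function [19] and the $Q$-aggregation penalty [20];
- interleaving to handle delayed feedback [21];
- favoring a default expert [22].

*Notation.* We write $|\cdot|$ for the Euclidean or operator norm and $\mathbb E_d$ for expectation under the input $d$. The positive constants $C,c$ may change from line to line. They depend only on the system, the initial covariance, the base gain and, where one is assumed, the input bound. In particular, they do not depend on the competing filters.

## II. Problem Statement

Consider, for $t\ge0$,

$$
\begin{aligned}
dx&=(Ax+Gd)\,dt+\mathcal B\,d\beta,\\
dY&=(\mathcal Cx+\mathcal Hd)\,dt+\mathcal D\,d\beta,\qquad Y(0)=0.
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$, $\beta$ is a standard Brownian motion, and $x(0)\sim\mathcal N(\hat x_0,P_0)$ is independent of $\beta$. The unknown input $d(t)\in\mathbb R^p$ is deterministic and locally square integrable. The matrices are known, bounded and continuously differentiable, and $R:=\mathcal D\mathcal D^\top\succeq cI$. The response to any known input has been subtracted. Let $\mathcal F_t$ be generated by $x(0)$ and $\beta|_{[0,t]}$.

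The signals used by ELISE are the output $y$ and the projected derivative measurement $\overline z_2$. Stacking them gives (1) with, in the notation of [1],

$$
\mathcal C=\begin{bmatrix}C\\ \overline C_2A+\overline T_2\overline{\overline C}\end{bmatrix},\qquad
\mathcal H=\begin{bmatrix}H\\ \overline C_2G\end{bmatrix}.
$$

The rank condition $\operatorname{rk}(\overline C_2G_2)=p-p_H$ of [1] says exactly that $\mathcal H$ has full column rank. Only second moments of the noise are specified for ELISE, so Gaussianity and $R\succeq cI$ are assumptions of the present paper.

A *filter* $\check x$ is a jointly measurable function of $t$ and the path $Y|_{[0,t]}$. Its cumulative error is

$$
\mathcal R_T(\check x,d):=\int_0^T\mathbb E_d|x(t)-\check x(t)|^2\,dt .
$$

To estimate the input as well, we append the smoothed input $\dot d_s=a(d-d_s)$, $d_s(0)=0$, to the state, for any $a>0$. The unsmoothed input is treated in Corollary 2.

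*Objective.* We are given filters $\check x_1,\check x_2,\dots$ and weights $\pi_j>0$ with $\sum_j\pi_j\le1$. We seek one filter $x^*$ whose *regret* $\mathcal R_T(x^*,d)-\mathcal R_T(\check x_j,d)$ is small for all $d$, $T$ and $j$. When a stable unbiased filter is available, $x^*$ should also never have a larger cumulative error than that filter.

## III. Preliminary Material

### A. Base Filter and Error System

For a continuously differentiable gain $K(t)$, define the *base filter*

$$
d\hat x=A\hat x\,dt+K\,dZ,\qquad dZ=dY-\mathcal C\hat x\,dt,
$$

with $\hat x(0)=\hat x_0$ and $Z(0)=0$. Integration by parts defines it for every continuous path, and $Y\mapsto Z$ is a causal bijection with a causal inverse. Every filter can therefore be written as $\hat x+g(t,Z)$.

Put $e=x-\hat x$, $F=A-K\mathcal C$ and $\Gamma=\mathcal B-K\mathcal D$. Then

$$
\begin{aligned}
de&=\big(Fe+(G-K\mathcal H)d\big)\,dt+\Gamma\,d\beta,\\
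dZ&=(\mathcal Ce+\mathcal Hd)\,dt+\mathcal D\,d\beta .
\end{aligned}\tag{2}
$$

Let $\Phi$ be the transition matrix of $F$. The covariance of $e$ satisfies

$$
\dot P=FP+PF^\top+\Gamma\Gamma^\top,\qquad P(0)=P_0. \tag{3}
$$

With $J:=P\mathcal C^\top+\Gamma\mathcal D^\top$, variation of constants gives

$$
\operatorname{Cov}(e(t),Z(s))=\int_0^s\Phi(t,\sigma)J(\sigma)\,d\sigma,\qquad s\le t. \tag{4}
$$

We call $K$ *unbiased* if $K\mathcal H=G$. In that case $e$ does not depend on $d$. ELISE is the base filter with the unbiased gain

$$
K=\big[(I-G_2M_2\overline C_2)G_1M_1T_1+LT_2,\ \ G_2M_2\big],
$$

again in the notation of [1].

**Definition 1.** The *index* of $K$ is $r:=\max_t\operatorname{rk}\mathcal W(t)$, where

$$
\mathcal W(t):=\int_0^t\Phi(0,s)J(s)J(s)^\top\Phi(0,s)^\top ds .
$$

For constant $F$ and $J$, we have $r=\operatorname{rk}[J,FJ,\dots,F^{n-1}J]$.

### B. Estimating the Correlation Between a Filter and the Noise

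We use the Cameron–Martin formula [23] in the following form. Let a process $Z$ and a centered scalar $\xi$ of variance $\sigma^2$ be jointly Gaussian, and let $\psi(\cdot)=\operatorname{Cov}(Z(\cdot),\xi)$. Then, for real $a$ and measurable $f$ with $\mathbb Ef(Z)^2<\infty$,

$$
\mathbb E f(Z+a\psi)=\mathbb E\big[f(Z)\exp(a\xi-a^2\sigma^2/2)\big]. \tag{5}
$$

The derivative at $a=0$ is $\mathbb E[f(Z)\xi]$. This correlation can thus be estimated by evaluating $f$ on perturbed data, although $\xi$ is not observed.

Now let $\xi\in\mathbb R^n$ be a Wiener integral of $\beta$ over $[s,t]$. Set $v^2=\mathbb E|\xi|^2$ and $\psi_\mu=\operatorname{Cov}(Z(\cdot),\xi_\mu)$ for $\mu=1,\dots,n$. These quantities do not depend on $d$. For an integer $N\ge3$, put $\nu=\lceil N/\log N\rceil$ and $h=1/(v\nu\sqrt N)$, and define

$$
\mathcal S_\xi f:=\sum_{\mu=1}^n\sum_{0<|m|\le\nu}c_m f_\mu(Z+mh\psi_\mu),\qquad
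c_m:=\frac{(-1)^{m+1}(\nu!)^2}{mh\,(\nu-m)!\,(\nu+m)!}.
$$

If $v=0$, set $\mathcal S_\xi=0$.

**Lemma 1.** Let $f$ be a measurable $\mathbb R^n$-valued function of the path on $[0,t]$ with $|f|\le M$. It may depend on $\mathcal F_s$-measurable parameters, which are held fixed in $\mathcal S_\xi f$. With $\mathbb E'=\mathbb E_d[\,\cdot\mid\mathcal F_s]$,

$$
\big|\mathbb E'[\mathcal S_\xi f-f^\top\xi]\big|\le nvMe^{-N}, \tag{6}
$$

$$
\mathbb E'\big[(\mathcal S_\xi f)^2+(f^\top\xi)^2\big]\le Cv^2N^3\big(\mathbb E'|f|^2+M^2e^{-N}\big). \tag{7}
$$

*Proof.* Since $\xi$ is independent of $\mathcal F_s$, formula (5) holds conditionally, with the same $\psi_\mu$. Let $u(a)=\mathbb E'f_\mu(Z+a\psi_\mu)$, so that $u'(0)=\mathbb E'[f_\mu\xi_\mu]$.

The $k$th derivative at zero of the exponential in (5) is a Hermite polynomial in $\xi_\mu$ with $L^2$ norm at most $v^k\sqrt{k!}$. Applying (5) to translates of $f_\mu$ gives $|u^{(k)}|\le Mv^k\sqrt{k!}$ everywhere.

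The sum $\sum_mc_mu(mh)$ is the derivative at zero of the polynomial that interpolates $u$ at $-\nu h,\dots,\nu h$. By the Lagrange remainder, it differs from $u'(0)$ by at most

$$
\frac{(\nu!)^2h^{2\nu}}{(2\nu+1)!}\sup|u^{(2\nu+1)}|\le Mv\,\nu!\,(vh)^{2\nu}\le MvN^{-\nu}\le Mve^{-N}.
$$

This proves (6).

Since $|c_m|\le1/(|m|h)$, we have $\sum_m|c_m|\le2(1+\log\nu)/h\le CvN^{3/2}$. Every shift $a=mh$ satisfies $|a|\le1/(v\sqrt N)$. On the event $|\xi_\mu|\le2v\sqrt N$, the exponential in (5) is therefore at most $e^2$. Its integral over the complement is at most

$$
\mathbb P\big(|\xi_\mu|>2v\sqrt N-v/\sqrt N\big)\le Ce^{-2N}.
$$

Hence $\mathbb E'f_\mu(Z+a\psi_\mu)^2\le e^2\mathbb E'f_\mu^2+CM^2e^{-2N}$. Cauchy–Schwarz with weights $|c_m|$ now bounds the first term in (7). The second is bounded by splitting on the same events. ∎

## IV. Algorithms for Estimation of State and Input

We present two variants of one aggregation scheme:

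- the *Dominating Input & State Estimator* (DISE), which improves a stable unbiased filter;
- the *Rank-free Input & State Estimator* (RISE), which does not need one.

The results of this section are proved in the Appendix.

### A. The Aggregation Scheme

Time is divided into epochs, and each epoch into blocks $I_i$. Write $(f,g)_i=\int_{I_i}f^\top g\,dt$ and $\|f\|_i^2=(f,f)_i$. Each variant supplies a rate $\gamma\in(0,1/4]$, a constant $B$ for each epoch, and a statistic $\mathcal U_if$ that estimates the unobserved quantity $(f,e)_i$. The statistics, given in (10) and (13), are linear in $f$ and are available one block after $I_i$ ends.

**Algorithm 1.** Given a start time $\tau$ and an integer $N_0\ge3$, put $t_k=\tau+2^k-1$. On the epoch $[t_k,t_{k+1})$, $k\ge0$, proceed as follows.

1. Set $N=N_0+4k$, $L=N/\gamma$, $I_i=[t_k+iL,\,t_k+(i+1)L)$ and $s_i=t_k+(i-1)L$.
2. Set $g_0=0$. For $j\ge1$, let $g_j(t,Z)$ be the projection of $\check x_j-\hat x$ onto the ball of radius $N$ about the origin.
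3. For $i=1,2,3$, set $w_j^i=e^{-N}\pi_j$ for $j\ge1$, and $w_0^i=1-\sum_{j\ge1}w_j^i$.
4. On $I_0$, output $x^*=\hat x$. On $I_i$, $i\ge1$, output $x^*=\hat x+\bar g$, where $\bar g=\sum_jw^i_jg_j$.
5. At time $s_{i+3}$, with $f_j=g_j-\bar g$ and $\eta=1/(52B)$, compute
$$
S_j=2\,\mathcal U_if_j-2(f_j,\bar g)_i-\tfrac12\|f_j\|_i^2,\qquad
w_j^{i+3}\propto w_j^i\big(1+\eta S_j+\tfrac12\eta^2S_j^2\big),
$$
normalized so that $\sum_jw_j^{i+3}=1$.

The weights $w^i$ are $\mathcal F_{s_i}$-measurable. Write $\mathbb E^i=\mathbb E_d[\,\cdot\mid\mathcal F_{s_i}]$.

**Lemma 2 (Regret within an epoch).** Let $B\ge LN^2$. Suppose that there are integrable, $\mathcal F_{s_i}$-measurable $\delta_i\ge0$ such that

$$
\big|\mathbb E^i[\mathcal U_if-(f,e)_i]\big|\le\tfrac18\mathbb E^i\|f\|_i^2+\delta_i,\qquad
\mathbb E^i(\mathcal U_if)^2\le B\big(\mathbb E^i\|f\|_i^2+\delta_i\big) \tag{8}
$$

for all $i\ge1$ and all causal $f$ with $|f|\le2N$, possibly with $\mathcal F_{s_i}$-measurable parameters. Then, for $j\ge0$ and $t_k+L\le T\le t_{k+1}$,

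$$
\mathbb E_d\Big[\int_{t_k+L}^T\big(|e-\bar g|^2-|e-g_j|^2\big)dt\,\Big|\,\mathcal F_{t_k}\Big]
\le156B\log\frac1{w_j^1}+3\sum_{1\le i\le2^k/L}\mathbb E_d[\delta_i\mid\mathcal F_{t_k}].
$$

### B. Dominating Input & State Estimator (DISE)

**Assumption (A1).** The rank condition holds uniformly: $\mathcal H^\top\mathcal H\succeq cI$.

Define a gain as a function of $P$ by

$$
\begin{aligned}
K^\circ&=(P\mathcal C^\top+\mathcal B\mathcal D^\top-\Lambda\mathcal H^\top)R^{-1},\\
\Lambda&=\big((P\mathcal C^\top+\mathcal B\mathcal D^\top)R^{-1}\mathcal H-G\big)(\mathcal H^\top R^{-1}\mathcal H)^{-1}.
\end{aligned}\tag{9}
$$

**Theorem 1 (The unbiased benchmark).** Under (A1), equations (3) and (9) have a solution $P^\circ$ on $[0,\infty)$, and $K^\circ$ is unbiased. Let $\hat x^\circ$ be its base filter. Every filter $\check x$ that is square integrable and unbiased at time $t$ for all inputs has error covariance at least $P^\circ(t)$. Equality holds only if $\check x(t)=\hat x^\circ(t)$ almost surely.

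**Assumption (A2).** The gain $K$ is unbiased and bounded, and $|\Phi(t,s)|\le Ce^{-\gamma(t-s)}$ for $t\ge s\ge0$, with $\gamma\in(0,1/4]$.

This covers ELISE and $K^\circ$ whenever they have bounded gain and are uniformly asymptotically stable. The assumption persists when the smoothed input is appended to the state and the rows $a\mathcal H^\dagger$ are appended to $K$.

DISE has two stages. On $[0,\tau]$ it secures a strict gain over $\hat x$. It uses James–Stein shrinkage if $r\ge3$, and otherwise runs $\hat x^\circ$. After $\tau$ it runs Algorithm 1 with $B=CN^4$ and

$$
\mathcal U_if=\int_{I_i}\mathcal S_{\xi(t)}f(t,\cdot)\,dt,\qquad
\xi(t)=\int_{t-L}^t\Phi(t,s)\Gamma(s)\,d\beta(s). \tag{10}
$$

The level $N_0$ is chosen from the first-stage data, so that the second stage loses at most half of the expected gain. The formulas are in Appendix C.

**Theorem 2 (Domination and regret of DISE).** Suppose that (A1) and (A2) hold, and let any family $(\check x_j,\pi_j)$ be given.

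(i) If $r\ge3$ or $K\ne K^\circ$, there are a time $\tau$ and a filter $x^*$ such that, for all $d$, $T$ and $j$,

$$
\mathcal R_T(x^*,d)\le\mathcal R_T(\hat x,d)-\frac{c\,\mathbf 1\{T\ge\tau\}}{1+\|d\|^2_{L^2[0,\tau]}}, \tag{11}
$$

$$
\mathcal R_T(x^*,d)\le\mathcal R_T(\check x_j,d)+C\ell^5\Big(\ell+\log\frac1{\pi_j}\Big), \tag{12}
$$

where $\ell=\log(3+T+\|d\|_{L^2[0,\tau]})$.

(ii) Let $r\le2$ and $K=K^\circ$. If, for some $T$, a filter satisfies $\mathcal R_T(\check x,d)\le\mathcal R_T(\hat x,d)$ for all $d$, then $\check x(t)=\hat x(t)$ almost surely for almost every $t\le T$.

(iii) In either case, for each $\varepsilon\in(0,1]$ there is a filter $x^*$ with $\mathcal R_T(x^*,d)\le\mathcal R_T(\hat x,d)+\varepsilon$ for all $d$ and $T$. It satisfies (12) with $\ell=\log((3+T)/\varepsilon)$.

By (12), the improvement over $\hat x$ grows linearly in $T$ whenever that of some competitor does. One fixed family already covers every stationary input model.

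**Corollary 1.** In Theorem 2, let the system and $K$ be time-invariant, and let $P_0$ be the stationary solution of (3). There is a family for which the filters in (i) and (iii) have the following property. For every stationary random input with locally square integrable paths, independent of $x(0)$ and $\beta$,

$$
\lim_{T\to\infty}\frac1T\,\mathbb E\,\mathcal R_T(x^*,d)=\lim_{t\to\infty}\operatorname{mmse}(t).
$$

Here $\operatorname{mmse}(t)$ is the error of the optimal nonlinear filter that knows the law of the input.

### C. Rank-free Input & State Estimator (RISE)

**Assumption (A1′).** The system is time-invariant, $(A,\mathcal C)$ is detectable, $[G^\top\ \mathcal H^\top]^\top$ has rank $p$, and $|d(t)|\le\bar d$ for a known $\bar d>0$.

**Assumption (A2′).** The system matrix $\begin{bmatrix}sI-A&-G\\ \mathcal C&\mathcal H\end{bmatrix}$ has full column rank at every $s=\mathrm i\omega$, $\omega\in\mathbb R$.

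A constant stable unbiased gain would force full rank on the whole closed right half-plane. Assumption (A2′) permits unstable zeros, and $\mathcal H$ may vanish.

Choose any constant $K$ that makes $F$ Hurwitz, and put

$$
T_x(s)=(sI-F)^{-1}(G-K\mathcal H),\qquad T_y(s)=\mathcal H+\mathcal CT_x(s).
$$

Output injection preserves the rank of the system matrix, so (A2′) says that $T_y(\mathrm i\omega)$ is injective. The rational matrix

$$
T_y^\sharp(s)=\big(T_y(-s)^\top T_y(s)\big)^{-1}T_y(-s)^\top
$$

then has no imaginary poles, and it equals the pseudoinverse of $T_y$ on the imaginary axis. Consequently, for some integer $\rho\ge0$,

$$
\sigma_{\min}(T_y(\mathrm i\omega))\asymp|\omega|^{-\rho}\quad\text{as }|\omega|\to\infty .
$$

This is the largest order of a zero at infinity. It is the same for every constant $K$, stabilizing or not, because changing $K$ multiplies $T_y$ by a factor that tends to $I$. The rank condition of ELISE is $\rho=0$. Put $\rho_+=\max(\rho,1)$.

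RISE scores the competitors with a delayed approximate inverse of the plant. In epoch $k$, set

$$
\lambda=2^{k/(2\rho_+)},\qquad V=\lambda^{2\rho_+-2},\qquad L_f=4N/\lambda\le L .
$$

Let $q_\lambda$ be the integrable two-sided impulse response of $T_xT_y^\sharp\,(1+s/\lambda)^{-\rho_+}$, and define

$$
\tilde e(t)=\int_0^{t+L}q_\lambda(t-s)\,dZ(s).
$$

By (2),

$$
e(t)-\tilde e(t)=b(t)+\Psi_0(t)e(0)+\int_0^{t+L}\Psi(t,s)\,d\beta(s),
$$

where $b$ is deterministic and $\Psi_0,\Psi$ do not depend on $d$. Let $\xi^f(t)$ and $\xi^s(t)$ be the parts of the last integral over $[t-L_f,t]$ and $[t-L,t-L_f]$, respectively.

RISE is Algorithm 1 with $\tau=0$, $N_0=3$, a sufficiently small $\gamma$, $B=CVN^4$ and

$$
\mathcal U_if=\int_{I_i}\big(f^\top\tilde e(t)+\mathcal S_{\xi^f(t)}f+\mathcal S_{\xi^s(t)}f\big)\,dt. \tag{13}
$$

Only the scores are delayed. The estimate $x^*(t)$ is causal.

**Theorem 3 (Sharp regret exponent of RISE).** Suppose that (A1′) holds.

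(i) Under (A2′), for every family $(\check x_j,\pi_j)$, every input bounded by $\bar d$, and all $T\ge1$ and $j$,

$$
\mathcal R_T(x^*,d)\le\mathcal R_T(\check x_j,d)+CT^{1-1/\rho_+}\,\ell^5\Big(\ell+\log\frac1{\pi_j}\Big),\qquad\ell=\log(3+T).
$$

(ii) Suppose that (A2′) holds and $\rho\ge2$. For every large $T$, there are two competitors and two inputs bounded by $\bar d$ such that every filter has regret at least $cT^{1-1/\rho}$ against one competitor under one of these inputs.

(iii) If (A2′) fails and $P_0\succ0$, the conclusion of (ii) holds with the lower bound $cT$.

**Corollary 2 (Pointwise input estimation).** Assume (A1′) and (A2′). Restrict the input to be absolutely continuous with $d(0)=0$ and $|\dot d|\le\bar d$, and use the joint loss $|x-\check x|^2+|d-\check d|^2$. Then Theorem 3(i) and (ii) hold with $\rho+1$ in place of $\rho$.

The joint regret is thus polylogarithmic under the rank condition of ELISE, whose own pointwise input estimate contains white noise.

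## V. Illustrative Examples

All measurement noises in this section are independent and have unit intensity.

### A. A Scalar Plant with a Redundant Sensor

Let $\dot x=d$. The output measures $x$, and the additional measurement of [1] consists of $\dot x$ and a second reading of $x$. Thus $\mathcal C=(1,0,1)^\top$ and $\mathcal H=(0,1,0)^\top$.

Algorithm 1 of [1] gives $K=(P,1,0)$ and $\dot P=1-P^2$. Formula (9) gives $K^\circ=(P,1,P)$ and $\dot P=1-2P^2$. The limiting variances are $1$ and $1/\sqrt2$. ELISE is therefore not MVU here, because it discards the second reading.

Theorem 2(i) applies to ELISE since $K\neq K^\circ$. Include among the competitors the Kalman–Bucy filter for $d=0$, whose error variance is $O(1/t)$. Then DISE is never worse than ELISE, and at $d=0$ it reduces the cumulative error from order $T$ to $O(\log^6T)$.

### B. A Point Mass under an Unknown Force

Let $\ddot z=d$, with known initial state, a position sensor and an accelerometer. Here ELISE has the gain $K^\circ$. If only $(z,\dot z)$ is estimated, then $r\le2$ and ELISE cannot be dominated.

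Now append $\dot d_s=d-d_s$. Then $G=(0,1,1)^\top$, $\Lambda=-G$ and $F=A-P\mathcal C^\top\mathcal C$. Since $\mathcal CG=0$ and $P(0)=0$, the function $\Phi(0,s)G$ and its first two derivatives at $s=0$ are

$$
G=(0,1,1)^\top,\qquad -AG=(-1,0,1)^\top,\qquad A^2G=(0,0,1)^\top .
$$

These vectors are independent, so $r=3$. Equation (3) is the standard Riccati equation for the controllable pair $(A,G)$ and the detectable pair $(A,\mathcal C)$, which gives (A2). Thus the MVU filter becomes improvable for every input once state and input are estimated simultaneously.

Without the accelerometer, $\rho=2$. For bounded forces, the optimal worst-case regret for the state is $T^{1/2}$ up to logarithms. In the setting of Corollary 2, it is $T^{2/3}$ up to logarithms.

## VI. Conclusion

Under the rank condition, the MVU filter can be dominated in cumulative mean-square error exactly when its index is at least three. If it is also stable with bounded gain, domination is compatible with polylogarithmic regret against any countable family. For detectable time-invariant plants with bounded inputs and a system matrix of full column rank on the imaginary axis, the zeros at infinity determine the optimal regret exponent.

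The estimators are biased and are not finite-dimensional, and they must evaluate the competitors on perturbed data. The proofs use Gaussian noise and an input that does not react to it. We do not claim that the logarithmic powers are optimal, and a time-varying version of Theorem 3 remains open.

## Appendix

We first prove the aggregation lemma and the benchmark theorem. We then treat DISE and its corollary, followed by RISE and its corollary.

### A. Proof of Lemma 2

Setting every $g_j$ to zero after time $T$ does not change the output up to $T$. We may therefore sum over complete blocks.

The function $\phi(a)=1+a+a^2/2$ is positive and satisfies $\phi(a)\phi(-a)\ge1$. Hence $\log\phi(a)\ge-\log\phi(-a)\ge a-a^2/2$.

Since $\sum_mw^i_mf_m=0$ and $\mathcal U_i$ is linear, we have $\sum_mw_m^iS_m=-\frac12\sum_mw^i_m\|f_m\|_i^2$. The sums may be interchanged with $\mathcal U_i$ because the $f_m$ are uniformly bounded. Applying $\log z\le z-1$ to the normalizing factor gives

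$$
\frac1\eta\log\frac{w_j^{i+3}}{w_j^i}\ \ge\ S_j-\frac\eta2S_j^2+\sum_mw_m^i\Big(\frac12\|f_m\|_i^2-\frac\eta2S_m^2\Big). \tag{14}
$$

The regret on block $i$ is

$$
\Delta_i:=\|e-\bar g\|_i^2-\|e-g_j\|_i^2=2(f_j,e-\bar g)_i-\|f_j\|_i^2 .
$$

The first inequality in (8) gives

$$
\mathbb E^iS_j\ge\mathbb E^i\Delta_i+\tfrac14\mathbb E^i\|f_j\|_i^2-2\delta_i .
$$

From $|\bar g|\le N$ and $|f_m|\le2N$ we get $S_m^2\le8(\mathcal U_if_m)^2+18LN^2\|f_m\|_i^2$. The second inequality in (8) then gives

$$
\tfrac\eta2\,\mathbb E^iS_m^2\le\tfrac14\big(\mathbb E^i\|f_m\|_i^2+\delta_i\big).
$$

So the right side of (14) has conditional mean at least $\mathbb E^i\Delta_i-3\delta_i$. The left side telescopes along each of the three residue classes of $i$, and its total is at most $3\eta^{-1}\log(1/w_j^1)$. Taking conditional expectations proves the lemma. ∎

### B. Proof of Theorem 1

The gain (9) is affine in $P$, so (3) has a local solution. We work first on its interval of existence. Substitution gives $K^\circ\mathcal H=G$ and $J=\Lambda\mathcal H^\top$.

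For $a\in\mathbb R^n$, define the input $d_a(s)=\Lambda(s)^\top\Phi(0,s)^\top a$. By (4),

$$
\int_0^s\mathcal Hd_a\,d\sigma=\operatorname{Cov}\big(Z(s),\,a^\top\Phi(0,t)e(t)\big),\qquad s\le t .
$$

Adding $d_a$ to the input shifts $Z$ by this function and leaves $e$ unchanged. By (5), the laws of $Z|_{[0,t]}$ under the inputs $d+d_a$ are equivalent.

Let $g=\check x(t)-\hat x^\circ(t)$ be square integrable under $d$. Formula (5) shows that $m_t(a):=\mathbb E_{d+d_a}g$ is smooth in $a$. Wherever $g$ is square integrable under $d+d_a$, differentiating (5) gives

$$
\mathbb E_{d+d_a}[g\,e(t)^\top]=\partial_am_t(a)\,\Phi(t,0)^\top . \tag{15}
$$

If $\check x$ is unbiased, then $m_t\equiv0$, and so

$$
\mathbb E_d(e-g)(e-g)^\top=P^\circ(t)+\mathbb E_d\,gg^\top .
$$

This proves optimality and uniqueness.

In particular, $P^\circ$ lies between zero and the error covariance for the unbiased gain $G\mathcal H^\dagger$. It therefore cannot escape in finite time. ∎

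### C. Proof of Theorem 2

*1) The aggregation stage.* Fix $\tau$ and $N_0$. We have $e(t)=\xi(t)+\Phi(t,t-L)e(t-L)$, where $\mathbb E|\xi(t)|^2\le C$ and $|\Phi(t,t-L)|\le Ce^{-N}$. Also $t-L\ge s_i$ for $t\in I_i$. Lemma 1 with $M=2N$, followed by Cauchy–Schwarz in time, gives (8) with

$$
B=CN^4,\qquad\delta_i=CN^3e^{-N}(1+|e(s_i)|).
$$

Apply Lemma 2 with $j=0$, for which $\log(1/w_0^1)\le2e^{-N}$. Given $\mathcal F_\tau$, epoch $k$ contributes at most $C2^ke^{-N/2}(1+|e(\tau)|)$. Summing over $k$ with $N=N_0+4k$ gives, for all $T\ge\tau$,

$$
\mathbb E_d\Big[\int_\tau^T\big(|x-x^*|^2-|e|^2\big)dt\,\Big|\,\mathcal F_\tau\Big]\le Ce^{-N_0/2}(1+|e(\tau)|). \tag{16}
$$

For $j\ge1$, the conditional regret against $\hat x+g_j$ in epoch $k$, including the block $I_0$, is at most

$$
CN^4\big(N+\log(1/\pi_j)\big)+CN(1+|e(\tau)|^2). \tag{17}
$$

These bounds are conditional on $\mathcal F_\tau$, so they remain valid when $N_0$ is an $\mathcal F_\tau$-measurable integer.

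It remains to undo the projection in Step 2 of the algorithm. Projection onto a ball is nonexpansive, so

$$
|e-g_j|^2\le|x-\check x_j|^2+4|e|^2\mathbf 1\{|e|>N\}. \tag{18}
$$

At time $t$ we have $N\ge\log(1+t-\tau)$, and $e(t)$ is Gaussian with bounded moments. The expectation of the last term therefore has a bounded integral over $[\tau,\infty)$.

At most $1+\log_2(1+T)$ epochs meet $[0,T]$. Take $\tau=0$ and $N_0=\lceil2\log(C_0/\varepsilon)\rceil$ with $C_0$ large. Then (16)–(18) prove (iii).

*2) Proof of (i).* Suppose first that $r\ge3$. Choose $\tau_0$ and $O\in\mathbb R^{n\times3}$ such that $\mathcal W(\tau_0)O$ has rank three. Put $\tau=\tau_0+1$ and

$$
X=O^\top\int_0^{\tau_0}\Phi(0,s)J(s)\,dZ(s),\qquad\theta=\mathbb E_dX .
$$

Then $|\theta|\le C\|d\|_{L^2[0,\tau]}$, and the joint law of $(X-\theta,e)$ does not depend on $d$. By (4), for $t\ge\tau_0$,

$$
\Omega(t):=\operatorname{Cov}(e(t),X)=\Phi(t,0)\mathcal W(\tau_0)O,
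$$

which has full column rank. Let $\alpha>0$ be the minimum over $[\tau_0,\tau]$ of the smallest eigenvalue of $\Omega^\top\Omega$. DISE outputs $\hat x$ before $\tau_0$, and $\hat x+g$ on $[\tau_0,\tau)$, where

$$
g=\alpha\,\Omega(\Omega^\top\Omega)^{-1}\frac X{1+|X|^2}.
$$

The centered vector $(\Omega^\top\Omega)^{-1}\Omega^\top e$ has covariance $I$ with $X$. Gaussian integration by parts therefore gives

$$
\mathbb E_d\,g^\top e=\alpha\,\mathbb E_d\operatorname{div}\frac X{1+|X|^2}=\alpha\,\mathbb E_d\frac{3+|X|^2}{(1+|X|^2)^2}.
$$

Also $|g|^2\le\alpha/(1+|X|^2)$. By Jensen's inequality, at each $t\in[\tau_0,\tau)$,

$$
\mathbb E_d\big(|e|^2-|e-g|^2\big)\ge\alpha\,\mathbb E_d\frac1{1+|X|^2}\ge\frac{c_1}{1+|\theta|^2}.
$$

Suppose instead that $r\le2$ and $K\ne K^\circ$. Then $\hat x-\hat x^\circ$ has nonzero quadratic variation. By Theorem 1, the continuous function $\operatorname{tr}(P-P^\circ)$ is nonnegative and not identically zero. DISE outputs $\hat x^\circ$ up to a time $\tau$ with $c_1:=\int_0^\tau\operatorname{tr}(P-P^\circ)\,dt>0$, and we set $X=\theta=0$.

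In both cases the first stage loses nothing at any time, and gains at least $c_1/(1+|\theta|^2)$ in total. Choose

$$
N_0=\big\lceil2\log\big(C_0(1+|X|^2)\big)\big\rceil .
$$

By (16) and the inequality $1+|\theta|^2\le2(1+|X|^2)(1+|X-\theta|^2)$, the second stage loses at most

$$
\frac C{C_0}\,\mathbb E_d\frac{1+|e(\tau)|}{1+|X|^2}\le\frac{C'}{C_0(1+|\theta|^2)} .
$$

For large $C_0$ this is at most half of the gain, which proves (11).

Moreover, $N_0\le C+4\log(1+|\theta|)+4\log(1+|X-\theta|)$. Hence $\mathbb E_dN^5\le C\ell^5$ in every epoch that meets $[0,T]$. Sum the expectations of (17), use (18), and add the bounded error on $[0,\tau]$. This proves (12).

*3) Proof of (ii).* We adapt Stein's information-inequality argument [7]. Fix $d$ and write $\check x=\hat x+g$. The hypothesis gives

$$
\int_0^T\mathbb E_{d+d_a}|g|^2\,dt\le4\int_0^T\operatorname{tr}P\,dt\qquad\text{for all }a .
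$$

So for almost every $t$, the function $m_t$ of Appendix B is smooth and (15) holds for almost every $a$.

Let the columns of $O$ be an orthonormal basis of the range of $\mathcal W(T)$. There are $r'\le2$ of them. If $O^\top a=0$, then $\mathcal Hd_a=0$ on $[0,T]$. Thus $m_t(a)=\tilde m_t(O^\top a)$ for $t\le T$, where $\tilde m_t(z):=m_t(Oz)$.

If $r'=0$, then (15) at $a=0$ gives $\mathbb E_d\,g^\top e=0$, and the claim follows. Otherwise, write $\mathbb E_z$ for expectation under $d+d_{Oz}$. Taking the trace in (15),

$$
\mathbb E_z\,g^\top e=\operatorname{div}_z\big(O^\top\Phi(t,0)^\top\tilde m_t(z)\big).
$$

Let $\chi$ be Lipschitz and compactly supported on $\mathbb R^{r'}$. Integration by parts and $|\tilde m_t(z)|^2\le\mathbb E_z|g|^2$ yield

$$
\int\chi^2\big(\mathbb E_z|e-g|^2-\operatorname{tr}P\big)dz\ge\frac12\int\chi^2\,\mathbb E_z|g|^2dz-8|\Phi(t,0)|^2\int|\nabla\chi|^2dz .
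$$

The integral of the left side over $[0,T]$ is nonpositive. In dimensions one and two, linear and logarithmic cutoffs give functions $\chi$ that equal one on the unit ball and have arbitrarily small $\int|\nabla\chi|^2$. Hence $\int_0^T\mathbb E_z|g|^2dt=0$ for almost every $|z|\le1$. By equivalence of the laws, the same holds under $d$. ∎

### D. Proof of Corollary 1

The error $e$ and the increments of $Z$ are jointly stationary. For $t\ge m$, the best estimate of $e(t)$ from the increments of $Z$ on $[t-m,t]$ therefore has error $\operatorname{mmse}(m)$. It follows that $\operatorname{mmse}$ decreases to a limit $m_\infty$. No filter has a smaller long-run average error.

For each positive integer $m$, take the algebra generated by a countable base of the space of continuous paths on $[0,m]$. The simple functions $u$ on this algebra with values in $\mathbb Q^n$ form a countable set. This set is dense in $L^2$ for every Borel probability measure. As competitors, take all the filters

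$$
\hat x(t)+u\big(Z(t-m+\cdot)-Z(t-m)\big)\,\mathbf 1\{t\ge m\}.
$$

For every stationary input law, the infimum of their long-run average errors is $m_\infty$.

By (12), the regret divided by $T$ has nonpositive upper limit for each $j$ and each input path. For $T\ge1$ it is also bounded above by $\operatorname{tr}P_0+1$, by the comparison with $\hat x$. The reverse Fatou lemma completes the proof. ∎

### E. Proof of Theorem 3

*1) Bounds on the approximate inverse.* The matrix $T_xT_y^\sharp$ is the sum of a polynomial of degree less than $\rho_+$ and a strictly proper part without imaginary poles. Choose $\gamma\le1/4$ so that $|e^{Ft}|\le Ce^{-\gamma t}$ and the two-sided impulse response of the strictly proper part is $O(e^{-2\gamma|u|})$.

The impulse response $\varpi_\lambda$ of $(1+s/\lambda)^{-\rho_+}$ is a Gamma density with mean $\rho_+/\lambda$. For $m<\rho_+$, its $m$th derivative on $u>0$ is $O(\lambda^{m+1}e^{-\lambda u/2})$. Therefore

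$$
|q_\lambda(u)|\le Ce^{-2\gamma|u|}+C\lambda\sqrt V\,e^{-\lambda u/2}\mathbf 1\{u\ge0\},\qquad
\int|q_\lambda(u)|e^{\gamma|u|}du\le C\sqrt V .
$$

Extend $d$ and $\bar e:=\mathbb E_de$ by zero to negative times. Then $\bar e$ is bounded and Lipschitz. Since $T_y^\sharp T_y=I$, we have $\mathbb E_d\tilde e=\varpi_\lambda*\bar e+O(e^{-N})$, where the remainder comes from truncation at $t+L$. As $\lambda\le e^N$, this gives $|b(t)|\le C/\lambda$.

The centered part of $dZ$ is $\mathcal C(e-\bar e)\,dt+\mathcal D\,d\beta$. Inserting the variation-of-constants formula for $e-\bar e$ gives $|\Psi_0(t)|\le C\sqrt Ve^{-\gamma t}$ and

$$
|\Psi(t,s)|\le C\sqrt V\big(e^{-\gamma|t-s|}+\lambda e^{-\lambda(t-s)/2}\mathbf 1\{s\le t\}\big).
$$

For $t-s\ge L_f$, the second term in parentheses is at most the first, because $\lambda e^{-\lambda L_f/4}\le1$ and $\lambda/4\ge\gamma$.

For $t\ge L$, we can thus write

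$$
e-\tilde e=b+\xi^f+\xi^s+\xi^++\xi^- .
$$

Here $\xi^+$ is the integral over $[t,t+L]$, and $\xi^-$ collects the initial condition and the integral over $[0,t-L]$. The kernel bounds give

$$
\mathbb E|\xi^f|^2\le C\lambda V,\qquad
\mathbb E|\xi^s|^2+\mathbb E|\xi^+|^2\le CV,\qquad
\mathbb E|\xi^-|^2\le CVe^{-2N}.
$$

*2) Proof of (i).* We verify (8). The integrand of $\mathcal U_if-(f,e)_i$ is

$$
(\mathcal S_{\xi^f}f-f^\top\xi^f)+(\mathcal S_{\xi^s}f-f^\top\xi^s)-f^\top\xi^+-f^\top(b+\xi^-).
$$

By (6), the first two terms have conditional means of size at most $C\sqrt{\lambda V}Ne^{-N}$. The third has conditional mean zero because $f$ is causal. The fourth is at most $\frac18|f|^2+4|b|^2+4|\xi^-|^2$ in absolute value. This gives the first inequality in (8).

For the second, put $\zeta=\tilde e+\xi^f$ and $u(t)=\mathcal S_{\xi^f}f-f^\top\xi^f$, so that

$$
\mathcal U_if=\int_{I_i}(f^\top\zeta+\mathcal S_{\xi^s}f)\,dt+\int_{I_i}u\,dt .
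$$

The vector $\zeta=e-b-\xi^s-\xi^+-\xi^-$ is Gaussian with $\mathbb E_d|\zeta|^2\le CV$. We have

$$
(f^\top\zeta)^2\le C_1VN|f|^2+4N^2|\zeta|^2\mathbf 1\{|\zeta|^2>C_1VN\},
$$

and for large $C_1$ the last term has mean at most $CVN^2e^{-N}$. By (7) and Cauchy–Schwarz, the first integral has conditional second moment at most $CVN^4(\mathbb E^i\|f\|_i^2+\delta_i')$. Here $\delta_i'$ does not depend on $f$, and $\mathbb E_d\delta_i'\le CLN^2e^{-N}$.

In the second integral the variance is larger by a factor $\lambda$, but the memory is shorter by the same factor. Expand its square as a double integral over $(t,t')$. By (7), the pairs with $|t-t'|\le L_f$ contribute at most

$$
2L_f\int_{I_i}\mathbb E^iu^2dt\le CVN^4\big(\mathbb E^i\|f\|_i^2+LN^2e^{-N}\big).
$$

If $t'<t-L_f$, then $u(t')$ is $\mathcal F_{t-L_f}$-measurable. Conditioning on this $\sigma$-field and using (6) and (7) gives

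$$
|\mathbb E^iu(t)u(t')|\le C\lambda VN^{7/2}e^{-N}.
$$

Since $\lambda^2V=2^k$ and $N\ge4k$, these estimates prove (8) with $B=CVN^4$ and

$$
\mathbb E_d\delta_i\le CL\big(\lambda^{-2}+2^kN^2e^{-N}\big)\le CL\lambda^{-2}.
$$

By Lemma 2, the regret against $\hat x+g_j$ in epoch $k$, including $I_0$, is at most

$$
CVN^4\big(N+\log(1/\pi_j)\big)+C2^k\lambda^{-2}.
$$

Both $V$ and $2^k\lambda^{-2}$ equal $2^{k(1-1/\rho_+)}$. Sum over the epochs with $2^k\le T+1$. Finally, apply (18), whose last term is integrable as before because $e$ has bounded mean and covariance. This proves (i).

*3) Proof of (ii) and (iii).* We use Le Cam's two-point method with the inputs $0$ and $d$. Suppose that deterministic functions $d,x_d,\upsilon$ on $[0,T]$ satisfy

$$
\dot x_d=Ax_d+Gd-\mathcal B\upsilon,\qquad\mathcal Cx_d+\mathcal Hd=\mathcal D\upsilon,\qquad|d|\le\bar d,\qquad\|\upsilon\|_{L^2}\le C. \tag{19}
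$$

Suppose also that either $x_d(0)=0$, or $P_0\succ0$ and $|x_d(0)|\le C$. Define

$$
W=\int_0^T\upsilon^\top d\beta-x_d(0)^\top P_0^\dagger e(0),
$$

a centered Gaussian variable of bounded variance.

Under the input $d$, the pair $(e-x_d,Z)$ obeys the zero-input equations, with noise $\beta+\int\upsilon$ and initial value $e(0)-x_d(0)$. Its law is therefore the zero-input law of $(e,Z)$ tilted by $\exp(W-\frac12\mathbb EW^2)$. In particular, the two laws of $Z|_{[0,T]}$ satisfy $\int\min(d\mathbb P_0,d\mathbb P_d)\ge c$.

As competitors, take the two Kalman–Bucy filters, whose corrections are $g^0=\mathbb E_0[e(t)\mid Z|_{[0,t]}]$ and $g^d=\mathbb E_d[e(t)\mid Z|_{[0,t]}]$. A Gaussian tilt changes only means. Hence their difference is the deterministic function

$$
\Delta(t):=g^d-g^0=x_d(t)+\mathbb E_0\big[(e(t)-g^0(t))W\big].
$$

Under zero input, both $e$ and $g^0$ solve linear equations with the Hurwitz matrix $F$, driven by Brownian motions with bounded coefficients. For $g^0$ this is the innovations representation, whose gain is bounded because the conditional covariance is at most $P(t)$. Young's convolution inequality gives

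$$
\operatorname{Var}\int_0^T\varphi^\top(e-g^0)\,dt\le C\|\varphi\|_{L^2}^2
$$

for deterministic $\varphi$. By Cauchy–Schwarz and duality, $\|\Delta-x_d\|_{L^2[0,T]}\le C$.

For any filter $\hat x+g$, orthogonality shows that the sum of its two regrets against the matching competitors is

$$
\int_0^T\big(\mathbb E_0|g-g^0|^2+\mathbb E_d|g-g^d|^2\big)dt\ge\frac c2\|\Delta\|_{L^2}^2\ge\frac c2\big(\|x_d\|_{L^2}-C\big)_+^2 .
$$

It remains to construct solutions of (19) with large $\|x_d\|_{L^2}$.

For (iii), take a nonzero kernel vector $(x_\omega,a)$ of the system matrix at $\mathrm i\omega$. By (A1′), $x_\omega\ne0$, and after a change of phase $\operatorname{Re}x_\omega\ne0$. Set $d=\operatorname{Re}(ae^{\mathrm i\omega t})$, $x_d=\operatorname{Re}(x_\omega e^{\mathrm i\omega t})$ and $\upsilon=0$, scaled so that $|d|\le\bar d$. Then $\|x_d\|_{L^2}^2\ge cT$ for large $T$.

For (ii), put $K'=\mathcal B\mathcal D^\dagger$, $A'=A-K'\mathcal C$ and $G'=G-K'\mathcal H$. With $\upsilon=\mathcal D^\dagger(\mathcal Cx_d+\mathcal Hd)$, the two equations in (19) reduce to $\dot x_d=A'x_d+G'd$.

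Take $\omega=T^{1/(2\rho)}$. By the definition of $\rho$, there is a complex unit vector $a$ such that $x_\omega=(\mathrm i\omega I-A')^{-1}G'a$ satisfies

$$
|\mathcal Cx_\omega+\mathcal Ha|\le C\omega^{-\rho}.
$$

This implies $|\mathcal Ha|\le C/\omega$. The matrix $[G'^\top\ \mathcal H^\top]^\top$ is injective by (A1′), so $|G'a|\ge c$ and $|x_\omega|\ge c/\omega$ for large $T$.

For $t\ge1$, set $d=\operatorname{Re}(ae^{\mathrm i\omega t})$ and $x_d=\operatorname{Re}(x_\omega e^{\mathrm i\omega t})$. The vector $x_d(1)$ is bounded and lies in the reachable subspace of $(A',G')$. It can therefore be reached from $x_d(0)=0$ with input and state bounded on $[0,1]$, uniformly in $T$. After scaling by a constant so that $|d|\le\bar d$, we obtain

$$
\|\upsilon\|_{L^2}^2\le C(1+T\omega^{-2\rho})\le C,\qquad
\|x_d\|_{L^2}^2\ge cT\omega^{-2}=cT^{1-1/\rho}.
$$

The last quantity tends to infinity because $\rho\ge2$, which proves (ii). ∎

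### F. Proof of Corollary 2

Regard $(x,d)$ as the state and $d':=\dot d+d$ as the unknown input, so that $|d'|\le2\bar d$. The added modes are stable, so detectability is preserved, and the new input matrix $[0\ \ I]^\top$ is injective.

A kernel vector $(x,d,d')$ of the new system matrix at $\mathrm i\omega$ has $x=0$ and $d=0$ by (A2′), and hence $d'=0$. The new transfer matrix is the old one divided by $s+1$, so $\rho$ increases by one. Theorem 3(i) gives the upper bound.

Conversely, $|d'|\le\bar d/2$ and $d(0)=0$ imply $|d|\le\bar d$ and $|\dot d|\le\bar d$. Theorem 3(ii), applied with the bound $\bar d/2$, gives the lower bound. ∎
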